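\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\env}{\mathcal{E}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On Multipath Fading Channels with Fractional Delays at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a noncoherent multipath fading channel whose input is band-limited, whose output is sampled, and whose path delays need not be multiples of the sampling period. The fading is zero-mean and regular, with uncorrelated scattering. For finite delay spread, the capacity pre-loglog is shown to be $\min\{1,W/M\}$, where $W$ is the ratio of bandwidth to sampling rate and $M$ is the number of distinct delays modulo the sampling period. At the Nyquist rate, $L+1$ paths in general position therefore give $1/(L+1)$, whereas Koch and Lapidoth found the value $1$ for delays on the sampling grid. For every delay profile of finite spread and almost every sampling period, capacity is determined to within an additive constant. The formula involves only the mean-squared errors $D_m$ of the best $m$-level quantizers of the delay. For finite spread and every sampling period, capacity is bounded in the SNR if, and only if, $D_m$ decays at most double-exponentially. Finally, a sufficient condition for bounded capacity is given for infinite delay spread with light tails. It shows that a known channel of unbounded capacity has bounded capacity for almost every other spacing of its paths.
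\end{abstract}

\section{Introduction}

We are concerned with the capacity of noncoherent multipath fading channels at high signal-to-noise ratio (SNR). Noncoherent means that the terminals know the law of the fading and have no access to its realization.

For a single path whose fading has finite entropy rate, Lapidoth and Moser showed that capacity grows like $\log\log\SNR$ \cite{LM}. Koch and Lapidoth treated the tapped delay line with independent taps. They proved that with $L+1$ taps the \emph{pre-loglog}, i.e., the coefficient of $\log\log\SNR$, is $1$ for every $L$ \cite{KL08}. With infinitely many taps of variances $\alpha_\ell$, capacity is bounded if $\liminf\alpha_{\ell+1}/\alpha_\ell>0$ \cite{KLitw} and unbounded if $\ell^{-1}\log(1/\alpha_\ell)\to\infty$ \cite{KL10}. They concluded that the high-SNR capacity hinges on the choice of the model. Later work on networks \cite{VKV} and on diversity \cite{God} retains independent coefficients. General delay profiles are treated in \cite{DMB}, with bounds aimed at practical SNR values.

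This leaves open what happens in the channel from which the tapped delay line is derived. There, a band-limited waveform travels along paths with real delays and is then sampled \cite[Sec.~2.2]{TV}. A path whose delay is off the sampling grid contributes to \emph{all} taps, with variances of order $\ell^{-2}$. Counting paths suggests a pre-loglog of $1$, while the decay of the tap variances suggests bounded capacity. The cited theorems do not apply, because the taps are now dependent.

We show that both predictions fail: at the Nyquist rate, $L+1$ paths in general position give the pre-loglog $1/(L+1)$. More generally, for finite delay spread we find the order of growth of capacity for every delay profile, and its value up to a constant for almost every sampling period.

The mechanism is as follows. Up to a constant, information is carried only by the logarithm of the received power. A band-limited waveform has an envelope whose logarithm can be described with a bounded number of nats per sample. To convey more, the transmitter must push the received power far below the envelope, and for this the waveform needs a zero close to \emph{every} delayed sampling instant. Only $W$ zeros are available per sample. When all delays lie on the grid, each zero serves all paths. Otherwise the zeros must be divided among them.

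\subsection{Channel Model}

Time is measured in sampling periods. The input is a complex finite-energy signal $x$ whose spectrum lies in $[-W/2,W/2]$, where $W>0$. Thus
\[
x(t)=\sum_{j\in\Z}x_j\sinc(Wt-j),\qquad \|x\|^2=\frac1W\sum_j|x_j|^2,
\]
where $\sinc t=\sin(\pi t)/(\pi t)$. Sampling at the Nyquist rate corresponds to $W=1$. The time-$k$ output is
\begin{equation}\label{eq:channel}
Y_k=\int x(k-\tau)\,H_k(d\tau)+Z_k,\qquad k=1,2,\ldots
\end{equation}
The noise samples $Z_k$ are IID $\mathcal{CN}(0,\sigma^2)$. Input, fading, and noise are independent.

The \emph{delay profile} is a probability measure $\mu$ on $[0,\infty)$. For $f\in L^2(\mu)$, the integral $H_k[f]=\int f\,dH_k$ is a zero-mean random variable that is linear in $f$. We assume uncorrelated scattering,
\begin{equation}\label{eq:us}
\E|H_k[f]|^2=\int|f|^2d\mu,
\end{equation}
and \emph{regular} fading: for some $\eta\in(0,1]$, all $k$, and all $f$,
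\begin{equation}\label{eq:regular}
h\big(H_k[f]\,\big|\,H_1,\ldots,H_{k-1}\big)\ge\log\Big(\pi e\eta\int|f|^2d\mu\Big).
\end{equation}
Logarithms are natural. For a random input, the integral in \eqref{eq:channel} is read as $\sum_jX_jH_k[\sinc(W(k-\cdot)-j)]$; its coefficients are almost surely square-summable by \eqref{eq:us}. The delay spread is \emph{finite} if $\supp\mu\subset[0,\Delta]$ for some positive integer $\Delta$.

The main example is
\begin{equation}\label{eq:paths}
Y_k=\sum_{\ell=0}^{L}H_k^{(\ell)}x(k-\tau_\ell)+Z_k
\end{equation}
with distinct delays $\tau_\ell$ and independent, stationary, zero-mean path gains. If these have variances $\alpha_\ell>0$ summing to one and entropy rates $h_\ell>-\infty$, then the entropy power inequality yields \eqref{eq:regular} with $\eta=\min_\ell e^{h_\ell}/(\pi e\alpha_\ell)$; cf.\ \cite[Eqs.~(20), (21)]{KLitw}. For $W=1$ and integer delays, \eqref{eq:paths} is the channel of \cite{KL08}. A second example is circularly-symmetric Gaussian fading with an arbitrary profile $\mu$ and a Doppler spectrum common to all delays. There $\eta$ is the normalized one-step prediction error, assumed positive.

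\subsection{Channel Capacity}

Let
\begin{equation}\label{eq:capacity}
C(\SNR)\triangleq\limsup_{n\to\infty}\frac1n\sup I(X;Y_1^n),\qquad \SNR\triangleq\frac{P}{\sigma^2},
\end{equation}
where $X$ ranges over the random band-limited inputs with $\E\|X\|^2\le nP$. Our upper bounds thus apply to every pulse shape within the band. Our lower bounds also hold with $\liminf$ in \eqref{eq:capacity} and with $X_j=0$ for $j\notin[1,Wn]$, which for $W=1$ is the convention of \cite{KL08}. As in that work, capacity is defined through mutual information and no coding theorem is asserted.

The profile will enter through the quantization errors
\[
D_m\triangleq\min_{|\Theta|\le m}\int\dist(\tau,\Theta)^2\,d\mu(\tau),\qquad m\ge1.
\]
For finite delay spread, the minimum is attained by some $\Theta\subset[0,\Delta]$. For $\SNR\ge1$, and with $1/0=\infty$, define
\begin{equation}\label{eq:Phi}
\lambda_m\triangleq\log^+\min\Big\{\SNR,\frac1{D_m}\Big\},\qquad
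\Phi(\SNR)\triangleq\sup_{m\ge1}\,\min\Big\{1,\frac Wm\Big\}\log(1+\lambda_m).
\end{equation}

\subsection{Main Results}

Assumptions \eqref{eq:us} and \eqref{eq:regular} are in force throughout. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:pre}
Let the delay spread be finite, and let $M\in\{1,2,\ldots,\infty\}$ be the number of distinct points of $\supp\mu$ modulo $1$. Then
\[
\lim_{\SNR\to\infty}\frac{C(\SNR)}{\log\log\SNR}=\min\Big\{1,\frac WM\Big\}.
\]
\end{theorem}

The theorem of \cite{KL08} is the case $W=M=1$.

For a sharper result we need that delays do not differ by almost exactly an integer. A profile on $[0,\Delta]$ is \emph{nonresonant} if there are $c>0$ and nonempty closed sets $\Theta_1\subset\Theta_2\subset\cdots\subset[0,\Delta]$ such that, for every $m$,
\begin{align}
\int\dist(\tau,\Theta_m)^2d\mu(\tau)&\le D_m,\label{eq:nr1}\\
|\theta-\theta'-\ell|&\ge e^{-cm},\qquad\theta,\theta'\in\Theta_m,\quad\ell\in\Z\setminus\{0\}.\label{eq:nr2}
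\end{align}

\begin{proposition}\label{prop:generic}
Let the delay spread be finite. If no two points of $\supp\mu$ differ by a nonzero integer, then $\mu$ is nonresonant. For every $\mu$, its image under $\tau\mapsto\gamma\tau$ is nonresonant for Lebesgue-almost every $\gamma>0$, i.e., for almost every sampling period.
\end{proposition}

\begin{theorem}\label{thm:main}
Let the delay spread be finite.

(i) There is a constant $K$, depending only on $W,\Delta,\eta$, such that
\[
\Phi(\SNR)/K-K\le C(\SNR)\le K\Phi(\SNR)+K,\qquad\SNR\ge1.
\]
In particular, capacity is bounded in the SNR if, and only if, there is an $a>0$ such that $D_m\ge\exp(-e^{am})$ for all $m\ge1$.

(ii) If $\mu$ is nonresonant, then there is a constant $K$ such that
\[
|C(\SNR)-\Phi(\SNR)|\le K,\qquad\SNR\ge1.
\]
For $W\le1$, this constant depends only on $W,\Delta,\eta,c$.
\end{theorem}

We give three applications of Part (ii), all for $W=1$.

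\begin{enumerate}
\item If no two delays in \eqref{eq:paths} differ by an integer, then
\[
C(\SNR)=\frac{1}{L+1}\log\log\SNR+O(1).
\]
\item For two equally strong paths with delays $0$ and $\delta\in(0,\frac12]$, we have $D_1=\delta^2/4$ and $D_2=0$. For fixed $\eta$, uniformly in $\delta$ and in $\SNR\ge e$,
\[
C(\SNR)=\max\Big\{\log\log\min\{\SNR,4/\delta^2\},\ \tfrac12\log\log\SNR\Big\}+O(1).
\]
\item Let path $\ell=1,2,\ldots$ have delay $1/(2\ell)$ and variance $\alpha_\ell\propto\exp(-e^{\ell^a})$, where $a>0$. Then
\[
\frac{\alpha_{m+1}}{(4m(m+1))^2}\le D_m\le\sum_{\ell>m}\alpha_\ell .
\]
Hence capacity is bounded for $a\le1$, and $C(\SNR)\sim(\log\log\SNR)^{1-1/a}$ for $a>1$.
\end{enumerate}

The last theorem allows the delay spread to be infinite.

\begin{theorem}\label{thm:tail}
Assume that
\begin{equation}\label{eq:tail}
\int\exp(\tau^\kappa)\,d\mu(\tau)<\infty\quad\text{for some }\kappa>1.
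\end{equation}
Assume also that there is a $c>0$ with the following property. For every sufficiently large $m$, and with $s=\exp(-m^c)$, there are $m$ points $\tau_1,\ldots,\tau_m$ that are at least $4s$ apart modulo $1$ and satisfy $\mu([\tau_j-s,\tau_j+s])\ge s^2$. Then capacity is bounded in the SNR.

The second assumption holds whenever $\mu$ has a nonzero absolutely continuous part.
\end{theorem}

For instance, let $W=1$, and let path $\ell=0,1,\ldots$ have delay $\gamma\ell$ and variance proportional to $\exp(-\ell^a)$, where $a>1$. Take the gains to be independent, Gaussian, and memoryless. For $\gamma=1$ this is an example of unbounded capacity in \cite{KL10}. If $\gamma$ is irrational and not a Liouville number, as almost every $\gamma$ is, then Theorem~\ref{thm:tail} applies to the first $m$ delays, with $c=a$ and any $\kappa\in(1,a)$. Capacity is then bounded.

\section{Proofs}\label{sec:proofs}

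Section~\ref{sub:levels} relates mutual information to the entropy of the received power levels. Section~\ref{sub:converse} bounds this entropy by counting zeros, and Section~\ref{sub:direct} gives the matching signaling schemes. Section~\ref{sub:generic} proves Proposition~\ref{prop:generic}.

Several ingredients are classical. The description of a band-limited signal by its zeros appears in \cite{BC}. Inequality \eqref{eq:weak} is a weak-type estimate of the kind due to Boole and Loomis \cite{Loo}, and we derive it by the contour argument behind Bode's sensitivity integral \cite{Bode}. Our pulses are variants of Yen's interpolation functions \cite{Yen}. The increasing powers used for Theorem~\ref{thm:pre} are taken from \cite{Lap,KL08}.

We normalize $\sigma^2=1$, assume $P=\SNR\ge1$, and put $T=\log P$. The letter $K$ denotes finite constants that may change from line to line. They may depend on the channel, but not on $P$, $n$, $k$, the input, or the parameters $\varepsilon$ and $m$ below. In the proof of Theorem~\ref{thm:main} they depend on $\mu$ only through $\Delta$ and, in Part (ii), $c$, with one exception that we point out.

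\subsection{Power Levels}\label{sub:levels}

\begin{lemma}\label{lem:entropy}
Let $J$ be an integer-valued random variable. Suppose that $|J-a(V)|\le(1+b(V))R$, where $V$ and $R\ge1$ are random variables and $b\ge0$. Then
\[
H(J|V)\le\E\log(1+b(V))+2\,\E\log R+\log12 .
\]
\end{lemma}

\begin{IEEEproof}
Given $V$, consider the probability mass function proportional to $(1+|j-a|/(1+b))^{-2}$. Its normalizing sum is at most $1+2(1+b)\le3(1+b)$. Its value at $J$ is therefore at least $1/(12(1+b)R^2)$. Entropy is at most cross-entropy.
\end{IEEEproof}

For an input $x$, define the received power and its \emph{level} by
\[
v_k\triangleq\int|x(k-\tau)|^2d\mu(\tau),\qquad S_k\triangleq\log(1+v_k).
\]
We shall often use that $S_k$ is a $1$-Lipschitz function of $\sqrt{v_k}$.

\begin{lemma}\label{lem:levels}
(a) Every admissible input satisfies
\[
I(X;Y_1^n)\le H(\lceil S_1\rceil,\ldots,\lceil S_n\rceil)+Kn.
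\]
(b) Let $X$ be a function of $n'$ independent symbols $J_\nu$, each uniform on $\{1,\ldots,A\}$. Suppose that for every $\nu$ there are a deterministic time $k(\nu)\in\{1,\ldots,n\}$ and a number $a_\nu$ such that $|S_{k(\nu)}-a_\nu-J_\nu|\le K$ always. Then $I(X;Y_1^n)\ge n'(\log A-K)$.
\end{lemma}

\begin{IEEEproof}
Fix $x$. Then $\E|Y_k|^2=e^{S_k}$. We may condition on the noise and the past fading, or on the fading and the past noise. With \eqref{eq:regular} this gives
\begin{equation}\label{eq:hlow}
h(Y_k|Y_1^{k-1},X=x)\ge\log\big(\pi e\max\{\eta v_k,1\}\big)\ge S_k+\log(\pi e\eta/2).
\end{equation}
Let $\mathbf S$ be the vector of the $\lceil S_k\rceil$. The Gaussian entropy bound gives $h(Y_1^n|\mathbf S)\le\sum_k\E\lceil S_k\rceil+n\log(\pi e)$. Hence $I(X;Y_1^n|\mathbf S)\le n\log(2e/\eta)$, which proves (a).

For (b), fix $x$ again and let $V=Y_ke^{-S_k/2}$. Then $\E|V|\le1$, and $h(V)\ge\log(\pi e\eta/2)$ by \eqref{eq:hlow}. Comparison with the density $e^{-|y|}/(2\pi|y|)$ on $\mathbb C$ gives
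\[
h(V)\le\log(2\pi)+1+\E\log|V|.
\]
Thus $\E\log|V|\ge\log(\eta/4)$. Since $\E\log^+|V|\le1$, we get $\E\big|\log|Y_k|^2-S_k\big|\le K$ for every $x$. Lemma~\ref{lem:entropy}, with $b=0$ and the estimate $\log|Y_{k(\nu)}|^2-a_\nu$, yields $H(J_\nu|Y_{k(\nu)})\le K$. By data processing and independence, $I(X;Y_1^n)\ge\sum_\nu I(J_\nu;Y_{k(\nu)})$.
\end{IEEEproof}

\subsection{Converse}\label{sub:converse}

Assume \eqref{eq:tail}, which is automatic for finite delay spread. Fix $P$ and $\varepsilon\in(0,1]$. The blocklength $n$ is taken sufficiently large in terms of these. At the end we let $n\to\infty$ and then $\varepsilon\downarrow0$.

\subsubsection{Reduction to a polynomial}
Let $n_0=\lceil\sqrt n\rceil$ and $\mathcal I=[-n_0,n]$, and set
\[
N=\lceil(1+\varepsilon)W(n+n_0)/2\rceil,\qquad r=\lceil\varepsilon n\rceil,\qquad d=2N+r.
\]
Then
\begin{equation}\label{eq:degree}
\lim_{n\to\infty}d/n=(1+\varepsilon)W+\varepsilon,
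\end{equation}
so $d\le Kn$. Let $t_0$ be the midpoint of $\mathcal I$ and write $y=W(t-t_0)$. On $\mathcal I$ we have $|y|\le N/(1+\varepsilon)$. By the sampling theorem, $x(t)=\sum_jc_j\sinc(y-j)$ with $\sum_j|c_j|^2=W\|x\|^2$. For $t\in\mathcal I$ define
\[
\tilde x(t)\triangleq x(t)-\sum_{|j|>N}c_j\,(y/j)^r\sinc(y-j).
\]
Since $\sum_j\sinc^2(y-j)=1$, the Cauchy--Schwarz inequality gives $|x|\le\sqrt W\|x\|$ everywhere and $|x-\tilde x|\le(1+\varepsilon)^{-r}\sqrt W\|x\|$ on $\mathcal I$. For $1\le k\le n$, the quantity $\tilde v_k\triangleq\int_{[0,n_0]}|\tilde x(k-\tau)|^2d\mu(\tau)$ therefore satisfies
\begin{equation}\label{eq:Xi}
\big|\sqrt{v_k}-\sqrt{\tilde v_k}\big|\le\Xi\triangleq\sqrt W\|x\|\Big((1+\varepsilon)^{-r}+\mu\big((n_0,\infty)\big)^{1/2}\Big).
\end{equation}
By the power constraint and \eqref{eq:tail}, $\E\,\Xi\le1$ for large $n$.

Now $\sinc(y-j)=(-1)^j\sin(\pi y)/(\pi(y-j))$, and $(1-(y/j)^r)/(y-j)$ is a polynomial in $y$ of degree $r-1$. Its coefficients are at most $1/|j|$ in modulus, so they are summable against $c_j$. Hence $\tilde x/\sin(\pi y)$ is a polynomial of degree at most $r-1$ plus simple fractions with poles at $-N,\ldots,N$. It follows that
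\begin{equation}\label{eq:BQ}
\tilde x(t)=B(t)Q(t),\qquad B(t)=\prod_{j>N}\Big(1-\frac{y^2}{j^2}\Big),
\end{equation}
where $Q$ is a polynomial of degree at most $d$. As $|y|$ grows from $0$ to $N$, the factor $B$ decreases from $1$ to $\binom{2N}{N}^{-1}\ge4^{-N}$. The total variation of $\log B^2$ on $\mathcal I$ is thus at most $4N\log4$.

\subsubsection{The envelope}
Write $Q(t)=q_0\prod_{z\in\mathcal Z}(t-z)$, where the zeros are listed with multiplicity and $|\mathcal Z|\le d$. If $Q\equiv0$, take $q_0=0$ and $\mathcal Z=\emptyset$. Define the \emph{envelope}
\[
\env(t)\triangleq|q_0|^2B(t)^2\prod_{z\in\mathcal Z}\big(|t-z|^2+1\big).
\]
Since $|t-z|\ge|t-\re z|$,
\begin{equation}\label{eq:sandwich}
\env(t)\prod_{z\in\mathcal Z}\frac{(t-\re z)^2}{1+(t-\re z)^2}\le|\tilde x(t)|^2\le\env(t),\qquad t\in\mathcal I.
\end{equation}
The next lemma shows that the envelope varies slowly at most times, wherever the zeros lie.

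\begin{lemma}\label{lem:envelope}
Let $\kappa'>1$. For every $x$ there are $G_1,\ldots,G_n\ge1$ such that $\sum_k\log G_k\le Kn$, where $K$ depends only on $W$ and $\kappa'$, and
\begin{equation}\label{eq:slow}
e^{-G_k(1+\tau)^{\kappa'}}\env(k)\le\env(k-\tau)\le e^{G_k(1+\tau)^{\kappa'}}\env(k),\qquad0\le\tau\le n_0.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We may assume $q_0\ne0$. Let
\[
g(\zeta)=\sum_{z\in\mathcal Z}\frac{\ii}{\zeta-\re z+\ii\sqrt{1+(\im z)^2}}.
\]
This function is analytic on the closed upper half-plane, and $\re g\ge0$ there. For real arguments, termwise comparison gives
\begin{equation}\label{eq:gprops}
(\log\env)'=(\log B^2)'+2\im g,\qquad|g'|\le\re g\le|g|.
\end{equation}
For $s>0$, the function $\log(1+g/s)$ is analytic on the same half-plane and equals $\ii|\mathcal Z|/(s\zeta)+O(|\zeta|^{-2})$ at infinity. Integrating around a large half-disk and taking real parts yields
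\[
\int_{-\infty}^\infty\log|1+g(t)/s|\,dt=\frac{\pi|\mathcal Z|}{s}.
\]
Because $|1+g/s|^2\ge1+|g|^2/s^2$, we conclude that
\begin{equation}\label{eq:weak}
\mathrm{Leb}\{t:|g(t)|\ge s\}\le10\,d/s .
\end{equation}
Choose $\beta$ with $1/\kappa'<\beta<1$. By \eqref{eq:weak},
\[
\int_{\mathcal I}|g|^\beta dt\le n+n_0+\frac{10\,d\beta}{1-\beta}\le Kn.
\]
Let $\omega_k$ be the oscillation of $\log\env$ on $[k-1,k]$, for $-n_0<k\le n$. By \eqref{eq:gprops}, the maximum of $|g|$ on a unit interval is at most $e$ times its minimum. Combining this with the bound on the variation of $\log B^2$, and using $(a+b)^\beta\le a^\beta+1+b$, we obtain $\sum_k\omega_k^\beta\le Kn$. Put
\[
G_k=1+\sum_{j=0}^{n_0-1}\frac{\omega_{k-j}}{(1+j)^{\kappa'}}.
\]
Then $\sum_{0\le j<\lceil\tau\rceil}\omega_{k-j}\le G_k(1+\tau)^{\kappa'}$, which gives \eqref{eq:slow}. Since $a\mapsto a^\beta$ is subadditive and $\kappa'\beta>1$, we have $\sum_kG_k^\beta\le Kn$. Finally, $\log G_k\le G_k^\beta/\beta$.
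\end{IEEEproof}

\subsubsection{Describing the levels}
Let
\[
\rho_k\triangleq\sum_{z\in\mathcal Z}\frac1{1+(k-\re z)^2},\qquad R_k\triangleq G_k+\rho_k+\Xi+\frac{v_k}{P}.
\]
We have $\sum_k\rho_k\le(1+\pi)d$. The sampling theorem at the integer rate $\lceil W\rceil$ gives $\sum_kv_k\le\lceil W\rceil\|x\|^2$. Hence
\begin{equation}\label{eq:Rsum}
\sum_{k=1}^n\E\log R_k\le Kn.
\end{equation}
We also record that $1+(u+\tau)^2\le2(1+\tau^2)(1+u^2)$ implies
\begin{equation}\label{eq:shift}
\sum_{z\in\mathcal Z}\frac1{1+(k-\tau-\re z)^2}\le2(1+\tau^2)\rho_k.
\end{equation}

Define $F(v)\triangleq\min\{\log(1+v),T\}$ and $U_k\triangleq F(\env(k))$, $0\le k\le n$. Note that $F$ takes values in $[0,T]$, and that multiplying $v$ by $e^{\pm a}$ changes $F(v)$ by at most $a$.

\begin{lemma}\label{lem:describe}
Let $f\ge0$ be a function on the nonnegative integers that does not depend on $x$. Suppose that nonnegative integers $m_k=m_k(x)$ satisfy $\sum_k\log(1+m_k)\le Kn$ and
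\begin{equation}\label{eq:hyp}
|F(\tilde v_k)-U_k|\le K\big(1+f(m_k)\big)(R_k+m_k)^K,\qquad1\le k\le n.
\end{equation}
Then
\[
I(X;Y_1^n)\le\sum_{k=1}^n\E\log\big(1+f(m_k)\big)+Kn.
\]
\end{lemma}

\begin{IEEEproof}
By the chain rule, $H(\lceil S_1\rceil,\ldots,\lceil S_n\rceil)$ is at most
\[
H(\lceil U_0\rceil)+\sum_{k=1}^n\Big(H\big(\lceil U_k\rceil\,\big|\,\lceil U_{k-1}\rceil\big)+H(m_k)+H\big(\lceil S_k\rceil\,\big|\,\lceil U_k\rceil,m_k\big)\Big).
\]
The first term is at most $\log(T+2)\le n$. By \eqref{eq:slow}, $|U_k-U_{k-1}|\le KG_k$. Lemma~\ref{lem:entropy} with $b=0$ then shows that the first two terms in the sum contribute at most $Kn$. Next, $0\le S_k-F(v_k)\le v_k/P$, so \eqref{eq:Xi} gives $|S_k-F(\tilde v_k)|\le R_k$. By \eqref{eq:hyp} and Lemma~\ref{lem:entropy} with $b=f(m_k)$, the third term is at most
\[
\E\log(1+f(m_k))+K\,\E\log(R_k+m_k)+K.
\]
Now use \eqref{eq:Rsum} and Lemma~\ref{lem:levels}(a).
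\end{IEEEproof}

\subsubsection{Finite delay spread}
Let $\supp\mu\subset[0,\Delta]$ and take $\kappa'=2$. Call a zero $z$ \emph{near} the integer $k$ if $\re z\in[k-\Delta-1,k+1]$, and let $\nu_k$ be the number of such zeros. Then $\nu_k\le K\rho_k$ and $\sum_k\nu_k\le(\Delta+3)d$. If $\nu_k\ge1$, define
\[
u_k(\tau)\triangleq\min_{z\text{ near }k}|k-\tau-\re z|,\qquad\delta_k\triangleq\int u_k^2\,d\mu\ \ge\ D_{\nu_k}.
\]
If $\nu_k=0$, put $\delta_k=1$. Let $T_k\triangleq\min\{T,\log^+(1/\delta_k)\}$.

Consider the product in \eqref{eq:sandwich} at $t=k-\tau$, where $\tau\in[0,\Delta]$. Zeros that are not near $k$ have $|t-\re z|\ge1$. By \eqref{eq:shift}, their factors multiply to at least $e^{-K\rho_k}$. Each remaining factor is at least $u_k(\tau)^2/(\Delta+2)^2$. Jensen's inequality and \eqref{eq:slow} give
\[
e^{-K(G_k+\rho_k)}\Big(\frac{\delta_k}{(\Delta+2)^2}\Big)^{\nu_k}\env(k)\le\tilde v_k\le e^{KG_k}\env(k).
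\]
Hence $|F(\tilde v_k)-U_k|\le KR_k(1+T_k)$. To establish \eqref{eq:hyp}, it therefore suffices to show that
\begin{equation}\label{eq:goal}
T_k\le f(m_k)+KR_k.
\end{equation}
We do so for three choices of $m_k$ and $f$. In each case $m_k\le\nu_k$, so the other hypothesis of Lemma~\ref{lem:describe} holds. We put $\lambda_0=0$.

\emph{Upper bound in Theorem~\ref{thm:pre}.}
Let $\tau_1,\ldots,\tau_{M'}\in\supp\mu$ be distinct modulo $1$, where $M'\le M$ is finite. Choose $s\in(0,1/4)$ such that the open intervals of radius $2s$ around the points $k-\tau_j$, for $k\in\Z$ and $j\le M'$, are pairwise disjoint. Let $m_k=1$ if each of the $M'$ intervals belonging to $k$ contains the real part of a zero, and let $m_k=0$ otherwise. Then $\sum_km_k\le\min\{n,d/M'\}$. If $m_k=0$, then
\[
\delta_k\ge s^2\min_j\mu([\tau_j-s,\tau_j+s])>0.
\]
So \eqref{eq:goal} holds with $f(0)=0$ and $f(1)=T$. Lemma~\ref{lem:describe} and \eqref{eq:degree} yield
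\[
C(\SNR)\le\min\{1,W/M'\}\log(1+T)+K,
\]
where $K$ depends on the chosen points. Take $M'=M$ if $M$ is finite. Otherwise divide by $\log\log\SNR$, let $\SNR\to\infty$, and then let $M'\to\infty$.

\emph{Upper bound in Theorem~\ref{thm:main}(i).}
Take $m_k=\nu_k$ and $f(m)=\lambda_m$. Then $T_k\le f(m_k)$. By \eqref{eq:Phi}, $\log(1+\lambda_m)\le(1+m/W)\Phi$. We obtain $C\le(\Delta+4)\Phi+K$.

\emph{Upper bound in Theorem~\ref{thm:main}(ii).}
We must now avoid counting a zero more than once. Let
\[
\nu_k^*=\max_{|k'-k|\le\Delta+2}\nu_{k'}\le K\rho_k,\qquad s_k=\tfrac12e^{-c\nu_k^*}.
\]
\emph{Assign} $z$ to $k$ if it is near $k$ and $\dist(k-\re z,\Theta_{\nu_k})<s_k$. Let $m_k$ be the number of zeros assigned to $k$.

Suppose that $z$ is assigned to both $k$ and $k'\ne k$. Then $|k-k'|\le\Delta+2$, so $m=\max\{\nu_k,\nu_{k'}\}$ is at most $\min\{\nu_k^*,\nu_{k'}^*\}$. As the sets $\Theta_m$ are nested, there are $\theta,\theta'\in\Theta_m$ with
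\[
|\theta-\theta'-(k-k')|<s_k+s_{k'}\le e^{-cm}.
\]
This contradicts \eqref{eq:nr2}. Consequently
\begin{equation}\label{eq:budget}
\sum_km_k\le d.
\end{equation}

We next verify \eqref{eq:goal} with $f(m)=\lambda_m$. It is trivial if $\nu_k=0$. Otherwise let $u(\tau)=u_k(\tau)+\dist(\tau,\Theta_{\nu_k})$. By \eqref{eq:nr1} and $D_{\nu_k}\le\delta_k$, we have $\int u^2d\mu\le4\delta_k$. Whenever $u(\tau)<s_k$, a zero that attains $u_k(\tau)$ is assigned to $k$.

If $m_k=0$, it follows that $u\ge s_k$ throughout, so $\delta_k\ge s_k^2/4$. If $m_k\ge1$, consider the distance from $k-\tau$ to the real parts of the assigned zeros. It is at most $u(\tau)$ when $u(\tau)<s_k$, and it is always at most $\Delta+1$. It is thus at most $(\Delta+1)u(\tau)/s_k$, whence
\[
D_{m_k}\le4(\Delta+1)^2\delta_k/s_k^2.
\]
Since $\log(1/s_k)\le KR_k$, both cases give \eqref{eq:goal}.

It remains to bound $\sum_k\log(1+\lambda_{m_k})$. If $D_m=0$ for some $m<W$, then $\Phi=\log(1+T)$, and each term is at most $\Phi$. Otherwise
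\[
\log(1+\lambda_m)\le\frac mW\Phi+K,\qquad m\ge0.
\]
Here $K$ accounts for the finitely many $m$ with $1\le m<W$. This is the exceptional dependence on $\mu$, and it is absent for $W\le1$. By \eqref{eq:budget}, the sum is at most $d\Phi/W+Kn$. In both cases, Lemma~\ref{lem:describe} and \eqref{eq:degree} give $C\le\Phi+K$.

\subsubsection{Proof of Theorem~\ref{thm:tail}}
Choose $\kappa'\in(1,\kappa)$. Young's inequality gives $G_k(1+\tau)^{\kappa'}\le\tau^\kappa+KG_k^{\kappa/(\kappa-\kappa')}$. By \eqref{eq:tail}, \eqref{eq:sandwich}, and \eqref{eq:slow},
\begin{equation}\label{eq:tailup}
\tilde v_k\le\exp(KR_k^K)\,\env(k).
\end{equation}

Let the second assumption hold for all $m\ge m_0\ge2$, and fix the points $\tau_j$ for each such $m$. For a given $m$, the open intervals of radius $2s$ around the points $k-\tau_j$ are pairwise disjoint. Let $m_k$ be the least $m\ge m_0$ for which one of the $m$ intervals belonging to $k$ contains no real part of a zero. Then
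\[
|\{k:m_k>m\}|\le d/m,\qquad m\ge m_0.
\]
In particular $m_k$ is finite, and
\[
\sum_k\log(1+m_k)\le n\log(1+m_0)+\sum_{m\ge m_0}\frac d{m(m+1)}\le Kn.
\]

Fix $k$, put $m=m_k$, and let $j$ be the index of an empty interval. The set $I=[\tau_j-s,\tau_j+s]\cap[0,\infty)$ has mass at least $s^2=\exp(-2m^c)$. By \eqref{eq:tail}, it lies in $[0,Km^c]$. If $I\not\subset[0,n_0]$, then $T\le n_0\le Km^c$, and \eqref{eq:hyp} holds trivially with $f=0$.

Otherwise, for $\tau\in I$ and every zero $z$, the distance $u=|k-\tau-\re z|$ is at least $s$. Therefore $\log(1+u^{-2})\le Km^c/(1+u^2)$. Integrating \eqref{eq:sandwich} over $I$ and using \eqref{eq:slow} and \eqref{eq:shift} gives
\[
\tilde v_k\ge\exp\big(-2m^c-Km^{c\kappa'}G_k-Km^{3c}\rho_k\big)\,\env(k).
\]
Together with \eqref{eq:tailup}, this is again \eqref{eq:hyp} with $f=0$. Lemma~\ref{lem:describe} yields $C\le K$.

Finally, let $\mu$ have a nonzero absolutely continuous part. Then $\mu$ dominates a measure $\mu'$ of mass $a>0$ and density at most $1$ on an interval of length $1/4$. Take $c=1$ and cover that interval by consecutive intervals of length $2s$. Each has $\mu'$-mass at most $2s$, and those of mass below $s^2$ carry $O(s)$ in total. For large $m$, at least $a/(4s)\ge2m$ of them thus have mass at least $s^2$. The midpoints of every second one provide the required points.

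\subsection{Direct Part}\label{sub:direct}

\subsubsection{Pulses}
Let $p$ be a positive integer, and let $\Gamma$ be a finite set of reals with $|\Gamma|+1\le Wp$. For $j=1,\ldots,q$, choose $\Gamma_j\subset\Gamma$ and $a_j\in\Gamma_j$, and define
\[
\varphi_j(t)=\sinc\frac{t-a_j}p\ \prod_{a\in\Gamma_j}\sinc\frac{t-a}p\ \prod_{a\in\Gamma\setminus\Gamma_j}\sin\frac{\pi(t-a)}p .
\]
Each factor has its spectrum in $[-1/(2p),1/(2p)]$, so $\varphi_j$ satisfies the bandwidth constraint. For $a\in\Gamma$ and $i\in\Z$,
\begin{equation}\label{eq:vanish}
\varphi_j(a+ip)=0\quad\text{unless $a\in\Gamma_j$ and $i=0$.}
\end{equation}
Moreover $|\varphi_j(t)|\le\sinc^2((t-a_j)/p)$. Hence $\sum_i|\varphi_j(t-ip)|\le1$ and $\int|\varphi_j|\le p$. We transmit
\[
X(t)=\sum_{i:\ \sqrt n\le ip\le n-\sqrt n}\ \sum_{j=1}^q\xi_{i,j}\,\varphi_j(t-ip).
\]
Here $\xi_{i,j}\in[0,\xi]$ is a function of a symbol $J_{i,j}$, and the symbols are IID and uniform on $\{1,\ldots,A\}$. For large $n$,
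\begin{equation}\label{eq:norms}
\sup|X|\le q\xi,\qquad\sup|X'|\le\pi Wq\xi,\qquad\|X\|^2\le nq^2\xi^2.
\end{equation}
The second bound is Bernstein's inequality, and the third follows from $\|X\|^2\le\sup|X|\int|X|$. The power constraint thus holds if $q\xi\le\sqrt P$. If the symbols satisfy the hypothesis of Lemma~\ref{lem:levels}(b), then
\begin{equation}\label{eq:rate}
C(\SNR)\ge\liminf_{n\to\infty}\frac1nI(X;Y_1^n)\ge\frac qp(\log A-K).
\end{equation}

The same bound holds under the restriction $X_j=0$ for $j\notin[1,Wn]$. Indeed, with all parameters other than $n$ fixed, $|X(t)|=O\big(1/(\sqrt n+\dist(t,[0,n]))\big)$ for $t\notin(0,n)$. The excluded samples therefore have $\ell^2$-norm $O(n^{-1/4})$. Deleting them does not increase the energy and changes every $S_k$ by $o(1)$, uniformly.

\subsubsection{Lower bound in Theorem~\ref{thm:pre}}
There is nothing to prove if $M=\infty$. Otherwise $\supp\mu$ is finite. Let $\theta_1,\ldots,\theta_M\in[0,1)$ be the fractional parts of its points, numbered so that the smallest delay is $\ell_0+\theta_1$ with $\ell_0\in\Z$. Let $\alpha>0$ be the mass of that delay. Fix $q$ and take
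\[
\Gamma=\{j-\theta_l:\ 1-\Delta\le j\le q,\ 1\le l\le M\},\qquad
p=\max\Big\{q+\Delta,\Big\lceil\frac{M(q+\Delta)+1}W\Big\rceil\Big\},
\]
with $a_j=j-\theta_1$ and $\Gamma_j=\{a_j\}$. The points of $\Gamma$ are distinct modulo $p$, so $\chi_j\triangleq|\varphi_j(a_j)|>0$. Let $\chi=\min_j\chi_j$ and, for large $P$, set
\[
A=\Big\lfloor\frac{T-2\log(q/\chi)}q\Big\rfloor,\qquad(\xi_{i,j}\chi_j)^2=\exp\big((j-1)A+J_{i,j}\big).
\]
Then $q\xi_{i,j}\le\sqrt P$.

Consider the time $k=ip+j+\ell_0$. A delay $\tau=\ell+\theta_l$ in $\supp\mu$ has $\ell_0\le\ell\le\Delta$. Thus $k-\tau=ip+j'-\theta_l$ with $1-\Delta\le j'\le j$. By \eqref{eq:vanish}, $|X(k-\tau)|$ equals $\xi_{i,j'}\chi_{j'}$ if $l=1$ and $j'\ge1$, and it is zero otherwise. These amplitudes increase with $j'$, so
\[
\alpha\,e^{(j-1)A+J_{i,j}}\le v_k\le e^{(j-1)A+J_{i,j}}.
\]
Hence \eqref{eq:rate} applies. Since $\chi$ does not depend on $P$,
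\[
\liminf_{\SNR\to\infty}\frac{C(\SNR)}{\log\log\SNR}\ge\frac qp .
\]
The right-hand side tends to $\min\{1,W/M\}$ as $q\to\infty$. This proves Theorem~\ref{thm:pre}.

\subsubsection{Lower bounds in Theorem~\ref{thm:main}}
Fix $m$, and write $\lambda=\lambda_m$, $\psi=\log(1+\lambda)$, and $w=\min\{1,W/m\}$. We must show that $C\ge w\psi/K-K$ in Part (i) and $C\ge w\psi-K$ in Part (ii), with $K$ independent of $m$. We may assume $\lambda>0$, so that $e^\lambda=\min\{P,1/D_m\}$.

In Part (i), let $\Theta\subset[0,\Delta]$ be an optimal $m$-level quantizer. In Part (ii), move each point of such a quantizer to a nearest point of $\Theta_m$ and call the result $\Theta$. If $\theta^\circ$ is moved to $\theta$, then $|\tau-\theta|\le2|\tau-\theta^\circ|+\dist(\tau,\Theta_m)$ for every $\tau$. In both cases, therefore,
\[
|\Theta|\le m,\qquad\int\dist(\tau,\Theta)^2d\mu(\tau)\le9D_m.
\]
Let $\hat\tau$ denote the point of $\Theta$ nearest to $\tau$, with ties broken downward. Choose $\theta^*\in\Theta$ with $\mu\{\tau:\hat\tau=\theta^*\}\ge1/m$. Take
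\[
\Gamma_j=j-\Theta,\qquad a_j=j-\theta^*,\qquad\Gamma=\bigcup_{j=1}^q\Gamma_j,\qquad
p=\max\Big\{q,\,2\Delta,\Big\lceil\frac{qm+1}W\Big\rceil\Big\}.
\]
In Part (i) we use $q=1$. In Part (ii) the sets $\Gamma_j$ are disjoint by \eqref{eq:nr2}.

Let $\chi_j^2=\int|\varphi_j(j-\hat\tau)|^2d\mu(\tau)$ and $\chi=\min_j\chi_j$. Then $\chi_j\ge|\varphi_j(a_j)|/\sqrt m$. At $t=a_j$, each sinc factor is at least $1/2$, because $p\ge2\Delta$. Sine factors occur only in Part (ii). There, for $j'\ne j$ and $\theta\in\Theta$,
\[
\Big|\sin\frac{\pi(j-j'+\theta-\theta^*)}p\Big|\ge\frac2p\dist(j-j'+\theta-\theta^*,p\Z)\ge\frac{e^{-cm}}p ,
\]
by \eqref{eq:nr2} and because $j-j'$ is not a multiple of $p$. Consequently
\begin{equation}\label{eq:chi}
2\log\frac1\chi\le3m+2(q-1)m(cm+\log p),
\end{equation}
where the last term is absent in Part (i).

Choose
\[
A=\lfloor\lambda-2\log(q/\chi)\rfloor,\qquad\xi_{i,j}=e^{J_{i,j}/2}/\chi_j,\qquad\xi=e^{\lambda/2}/q,
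\]
and suppose for the moment that $A\ge1$. Then $\xi_{i,j}\le\xi$ and $q\xi\le\sqrt P$. At time $k=ip+j$, \eqref{eq:vanish} gives $X(k-\hat\tau)=\xi_{i,j}\varphi_j(j-\hat\tau)$. By \eqref{eq:norms} and the triangle inequality in $L^2(\mu)$,
\[
\big|\sqrt{v_k}-e^{J_{i,j}/2}\big|\le3\pi We^{\lambda/2}\sqrt{D_m}\le3\pi W.
\]
Thus $|S_k-J_{i,j}|\le3\pi W+1$, and \eqref{eq:rate} applies. In particular,
\begin{equation}\label{eq:final}
C(\SNR)\ge\frac qp\,\psi-K\qquad\text{whenever }A\ge\lambda/2\ge1.
\end{equation}

\emph{Part (i).} If $\lambda<6m+2$, then $w\psi\le K$ and there is nothing to prove. Otherwise \eqref{eq:chi} gives $A\ge\lambda-3m-1\ge\lambda/2$. Since $p\le K/w$, the claim follows from \eqref{eq:final}.

For the boundedness criterion, note that $\Phi$ is bounded in the SNR if, and only if,
\[
\sup_{m\ge1}\frac1m\log\Big(1+\log^+\frac1{D_m}\Big)<\infty.
\]
This is equivalent to the stated condition on $D_m$.

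\emph{Part (ii).} Let $K_1\ge2\Delta$ be a large constant. If $\psi\le\max\{m,K_1\}$, then $w\psi\le\max\{W,K_1\}$ and there is nothing to prove. Otherwise take $q=\lceil\psi\rceil$. Then $m\le q$ and $p\le Kq^2$, so \eqref{eq:chi} gives $2\log(q/\chi)\le Kq^3$. On the other hand, $\lambda\ge e^{q-1}-1$. A choice of $K_1$ depending only on $W,\Delta,c$ therefore ensures $A\ge\lambda/2\ge1$. Finally, $p\le q/w+1+1/W$, so
\[
\frac qp\ge w-\frac{1+1/W}q .
\]
As $\psi\le q$, \eqref{eq:final} yields $C\ge w\psi-K$. Taking the supremum over $m$ proves Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:generic}}\label{sub:generic}

For the first claim, take $\Theta_m=\supp\mu$. Its difference set is compact and misses $\Z\setminus\{0\}$, so \eqref{eq:nr2} holds for large $c$.

For the second, let $\Theta_m$ be the union of fixed optimal quantizers with $1,\ldots,m$ levels. It has at most $m^2$ points. The sets $\gamma\Theta_m$ satisfy \eqref{eq:nr1} for the scaled profile, since both sides scale by $\gamma^2$.

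Fix $\gamma_0>0$. The inequality $|\gamma(\theta-\theta')-\ell|<e^{-m}$, with $\ell\in\Z\setminus\{0\}$, can hold for some $\gamma\in(0,\gamma_0]$ only if $|\theta-\theta'|\ge1/(2\gamma_0)$ and $|\ell|\le\gamma_0\Delta+1$. It then confines $\gamma$ to a set of measure at most $4\gamma_0e^{-m}$. The union of these sets over $\theta,\theta'\in\Theta_m$ and $\ell$ has measure $O(m^4e^{-m})$, which is summable in $m$. By the Borel--Cantelli lemma, for almost every $\gamma$ the sets $\gamma\Theta_m$ satisfy \eqref{eq:nr2} with $c=1$ for all large $m$. Since the sets are nested, a larger $c$ covers the remaining $m$.

\section{Conclusion}

With band-limited inputs, a sampled output, and regular fading, the high-SNR capacity of a noncoherent multipath channel is governed by the number of zeros of the input. For finite delay spread the pre-loglog is $\min\{1,W/M\}$. At the Nyquist rate it equals the flat-fading value only if all delays differ by whole sampling periods, and for delays in general position it is the reciprocal of the number of paths. Any diffuse component, however weak, makes capacity bounded. For nonresonant profiles, one formula describes all these cases to within a constant.

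The results concern the sampled model \eqref{eq:channel} with a strict band limit, and they make no claim about receivers that observe the output in continuous time. Within this model two questions remain. For resonant profiles we have determined the pre-loglog and the order of growth of capacity, but not its value up to an additive constant. For infinite delay spread we have given only a sufficient condition for bounded capacity, and only under the tail condition \eqref{eq:tail}.

\end{document}
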